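# Optimal Rates of Knowledge Acquisition in Populations with Unknown Smooth Selection Biases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose $n$ agents are exposed to the same $N$ data points from an exponential family on $\mathbb R^d$. Given its value, each point is kept or discarded independently by the agents, with unknown probabilities that depend on this value. Pooling of posteriors may then produce consensus about a false parameter. We study how much can be known when agents may communicate freely, and can tell which data points they share. We assume polynomial sufficient statistics, exponentially bounded densities, and retention probabilities that are bounded below on a cube and Hölder smooth with indices $\beta_1,\ldots,\beta_n$. A single agent cannot attain any polynomial rate. For $n\ge2$, the minimax rate is $N^{-1/2}$ if and only if $\beta=\beta_1+\cdots+\beta_n\ge d/2$. Below this threshold, if all $\beta_i\le1$ (which is automatic for $d\le2$), the minimax rate is $N^{-(\beta+\theta)/(d+2\theta)}$, where $\theta=\beta$ for even $n$ and $\theta=\beta-\min_i\beta_i$ for odd $n$. The optimal exponent thus depends on the parity of the population size. If up to $t$ agents may fabricate their records after seeing those of the others, a polynomial rate is possible exactly when $n\ge2t+2$, and the same results then hold with the $2t$ smoothest agents removed.

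**Keywords:** Capture–recapture, consensus formation, exponential family, fake data, knowledge acquisition, minimax rate, missing data

**MSC Classification:** 62C20, 62D10, 62G20, 91D30

## 1 Introduction

Can a group find the truth when all of its members filter the evidence, and nobody knows how? Agreement within the group is no guarantee, since its members may be biased in the same direction. In this article we show that knowledge acquisition (KA) is nevertheless possible, and we ask how fast it can be.

Our point of departure is the model of Hössjer, Díaz-Pachón and Rao [6] for KA and consensus formation (CF). Agents $A_1,\ldots,A_n$ are exposed to a common sample with true parameter $x_0$, and $A_i$ keeps a data point $z$ with probability $v_i(z)$. We call $v_i$ the *filter* of $A_i$. It is shown in [6] that logarithmic pooling of uncorrected posteriors averages the biases of the agents, so that CF may occur without KA. The correction described there requires that the filters are known. This leaves open whether unknown filters are an obstacle to knowledge itself, or only to one way of communicating. The effect of fake data is also posed as a problem in [6].

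We treat the filters as unknown Hölder functions, bounded below on a cube, and optimize over all rules for forming beliefs. Under the conditions of Section 2, the findings are as follows:

1. One agent cannot acquire knowledge at any polynomial rate, whereas two agents can, even if their filters are identical.
2. Smoothness adds up over the population. The rate $N^{-1/2}$ of complete data is attainable exactly when the smoothness indices of the $n\ge2$ filters sum to at least half the dimension.
3. Below this threshold we find the minimax rate up to constants, provided no index exceeds one. The formula is different for even and odd populations. For data of dimension one or two, all cases are covered.
4. On a directed graph of influences, the optimal rate of an agent is that of the subpopulation from which this agent can be reached.
5. Allowing $t$ unidentified agents to fabricate data changes these results in the same way as removing the $2t$ agents with the smoothest filters.

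Work on opinion pooling, such as [3, 10], typically analyzes a given class of updating rules. Our problem is closer to capture–recapture, where it is a classical idea that overlaps between conditionally independent lists reveal what all lists have missed [14]. Das, Kennedy and Jewell [2] and Dulce Rubio and Kennedy [5] derive efficiency bounds and doubly robust estimators of a population size, with an unrestricted covariate distribution. Their remainders are products of two estimation errors, and the case of several conditionally independent pairs of lists is left for future work in Remark 7 of [2]. We use independence of all $n$ lists and a parametric data distribution, and obtain a product of $n$ errors.

For $n=2$ our exponent is the one found by Robins et al. [12, 13] for functionals of two nuisance functions. Several of our tools come from this literature. Close pairs of observations are used in [12, 15], separate training samples for separate nuisance functions in [9, 11], and moment matching of bounded priors in [15]. Recent work on variance estimation under random design includes [1] and the two-scale estimator of [4]. To our knowledge, the rates for $n\ge3$ and their dependence on parity are new. The main difficulty is the lower bound for odd $n$, for which we construct random filters that are correlated across about $\log N$ spatial scales.

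Section 2 defines the model, and Section 3 treats single individuals. The main theorem is stated in Section 4 and extended to fake data in Section 5. Examples and a discussion follow in Sections 6 and 7. All proofs are in Appendix A.

## 2 Model

### 2.1 Statistical model

The data points $D_1,\ldots,D_N$ are independent, with Lebesgue density $f(\cdot;x_0)$ on $\mathbb R^d$, where

$$f(z;x)=\exp[x\cdot T(z)-B(x)]\,h(z). \tag{1}$$

The opinion space $\mathcal X\subset\mathbb R^q$ is a closed ball of positive radius in the interior of the natural parameter space. The components of $T$ are polynomials of degree at most $p$, and $1,T_1,\ldots,T_q$ are linearly independent. With $\mathcal Q=[0,1]^d$, we assume for all $x\in\mathcal X$ that

$$f(z;x)\le Ce^{-c|z|}\ \text{ on }\mathbb R^d,\qquad f(z;x)\ge c\ \text{ on }\mathcal Q. \tag{2}$$

This includes the exponential distribution and normal distributions with known or unknown variance. We use the maximum norm for data and the Euclidean norm for parameters.

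Let $M_{ik}\in\{0,1\}$ indicate whether $A_i$ keeps $D_k$. As in equations (20)–(22) of [6], the vectors $(D_k,M_{1k},\ldots,M_{nk})$ are independent, and

$$M_{1k},\ldots,M_{nk}\text{ are independent given }D_k,\qquad \Pr(M_{ik}=1\mid D_k=z)=v_i(z). \tag{3}$$

The *record* of $A_i$ is $\boldsymbol Y_i=(Y_{i1},\ldots,Y_{iN})$, where $Y_{ik}=D_k$ if $M_{ik}=1$, and $Y_{ik}$ is blank otherwise. The collection $\boldsymbol Y$ of all records shows who kept which point. The value of a point that nobody kept is lost.

For $b>0$, let $\|v\|_b$ be the Hölder norm on $\mathbb R^d$. It is the largest among the supremum norms of the derivatives of order at most $\lceil b\rceil-1$, and the Hölder constants, with exponent $b+1-\lceil b\rceil$, of those of order $\lceil b\rceil-1$. Fix $\Lambda\ge1$, $0<v_*\le1/4$ and

$$\beta_1\ge\cdots\ge\beta_n>0.$$

The filters are only known to belong to

$$\mathcal V=\{(v_1,\ldots,v_n):\ 0\le v_i\le1,\ \|v_i\|_{\beta_i}\le\Lambda,\ v_i\ge v_*\text{ on }\mathcal Q\}. \tag{4}$$

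Throughout, $n$ is fixed and $N$ is sufficiently large. Positive constants $c,C$ may depend on the family (1) and on $\mathcal V$, but not on $N$, $x_0$ or the filters. We write $[n]=\{1,\ldots,n\}$ and $\beta_U=\sum_{i\in U}\beta_i$.

### 2.2 Knowledge acquisition

**Definition 1 (Optimal rate of knowledge acquisition.)** A *belief rule* is a Markov kernel $P(\cdot\mid\boldsymbol Y)$ from records to $\mathcal X$. The minimax risk is

$$\mathcal R_N=\inf_P\ \sup_{x_0\in\mathcal X,\ v\in\mathcal V}E\int|x-x_0|\,P(dx\mid\boldsymbol Y). \tag{5}$$

We call $\varepsilon_N$ the optimal rate of KA if $c\varepsilon_N\le\mathcal R_N\le C\varepsilon_N$. □

Every way of forming and iterating posteriors from the records is a belief rule. By Markov's inequality, a rule with risk $O(\varepsilon_N)$ gives full KA at rate $\varepsilon_N$ in the sense of Definition 4 of [6], uniformly in $x_0$ and $v$.

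## 3 Knowledge acquisition of single individuals

A lone agent cannot separate a change of the parameter from a change of the filter, except through the far tails of the data. Related logarithmic rates appear in [8].

**Proposition 1 (One agent.)** *If $n=1$, then $\mathcal R_N\ge c(\log N)^{-2p}$ for every $\beta_1$. If $h$ has bounded support, then $\mathcal R_N\ge c$.*

**Remark 1 (False consensus.)** For bounded support, the proof gives $x^0\ne x^1$ and an infinitely smooth filter $v$ with $v f(\cdot;x^0)=f(\cdot;x^1)/2$. Suppose $x_0=x^0$ and all agents use this filter. Each record, taken alone, then has the law of an unbiased record from $x^1$. By Theorem 2 of [6], pooling leads to consensus at $x^1$ for any influence weights and any fixed number of iterations. The evidence against this consensus lies entirely in the overlaps between records. □

## 4 Knowledge acquisition and consensus formation in populations

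### 4.1 The optimal rate

For $n\ge2$, put

$$\beta=\sum_{i=1}^n\beta_i,\qquad \theta=\begin{cases}\beta,&n\text{ even},\\ \beta-\beta_n,&n\text{ odd},\end{cases} \tag{6}$$

and

$$\varepsilon_N=N^{-\gamma},\qquad \gamma=\min\left\{\frac12,\ \frac{\beta+\theta}{d+2\theta}\right\}. \tag{7}$$

Note that $\gamma=1/2$ if and only if $\beta\ge d/2$.

**Theorem 1 (Optimal rate of KA.)** *Consider the model (1)–(4) with $n\ge2$.*

*(a) For all smoothness indices, $\mathcal R_N\ge c\varepsilon_N$.*

*(b) For all smoothness indices, $\mathcal R_N\le CN^{-\min(1/2,\,\beta/d)}$.*

*(c) If $\beta\ge d/2$ or $\beta_1\le1$, then $\mathcal R_N\le C\varepsilon_N$.*

*In particular, the optimal rate is $N^{-1/2}$ if and only if $\beta\ge d/2$. When $d\le2$, the optimal rate is $\varepsilon_N$ for all smoothness indices.*

**Remark 2 (Why biases multiply.)** Let $\hat v_i$ be a guess of $v_i(z)$, and give a data point at $z$ with indicators $M=(M_1,\ldots,M_n)$ the weight

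$$\prod_i\hat v_i-\prod_i(\hat v_i-M_i). \tag{8}$$

The weight vanishes when $M=0$, so lost points are not needed. By (3), its mean is the known number $\prod_i\hat v_i$, up to the error $\prod_i(\hat v_i-v_i(z))$. Guesses based on neighbours at distance $N^{-1/d}$ make the mean of this error $O(N^{-\beta/d})$. □

**Remark 3 (Why parity matters.)** Below the threshold one gains by using unusually close pairs of points. If $M$ and $M'$ are their indicator vectors, the counterpart of (8) is

$$\prod_iM_i+\prod_iM_i'-\prod_i(M_i-M_i'). \tag{9}$$

For even $n$, this vanishes whenever one of the two points is lost. For odd $n$ it does not. We then use the least smooth agent as a witness that the second point exists, and estimate the filter of this agent from a more distant point. Part (a) shows that the resulting loss cannot be avoided. □

Part (a) follows from a stronger statement about testing.

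**Proposition 2 (Indistinguishable opinions.)** *Let $n\ge2$, and let $x^0$ be an interior point of $\mathcal X$. There is a constant $c_0>0$ such that, for large $N$, the following holds with $x^1=x^0+c_0\varepsilon_N(1,0,\ldots,0)$. There are distributions $\pi_0,\pi_1$ on $\mathcal V$ for which the two laws of $\boldsymbol Y$, obtained from parameter $x^j$ and filters drawn from $\pi_j$, $j=0,1$, have total variation distance at most $1/2$.*

Hence a population that agrees on $x^0$ cannot reliably detect an error of size $c_0\varepsilon_N$ in its consensus.

### 4.2 Population structure

Suppose $A_j$ can send messages to $A_i$ only if the influence weight $w_{ji}$ is positive. Let $U_i$ consist of $i$ and all $j$ from which there is a directed path to $i$.

**Corollary 1 (KA and CF on a graph.)** *Suppose messages are unrestricted and there are at least $n-1$ rounds of communication. The minimax risk of $A_i$ is then the risk (5) of the subpopulation $U_i$. If the graph is strongly connected and Theorem 1(c) applies, all agents can hold identical beliefs that acquire knowledge at the optimal rate $\varepsilon_N$.*

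## 5 Fake data

Suppose an unknown set of at most $t$ agents replace their records by arbitrary sequences of values and blanks. The replacements may depend on the data and on the other records, and all submitted records are public. Define $\mathcal R_{N,t}$ as in (5), with the supremum also taken over this set of agents and its strategy.

**Theorem 2 (KA with fake data.)** *Consider the model (1)–(4). If $n\le2t+1$, then $\mathcal R_{N,t}\ge c(\log N)^{-2p}$. If $n\ge2t+2$, then Theorem 1 holds for $\mathcal R_{N,t}$, with $(\beta_1,\ldots,\beta_n)$ replaced by $(\beta_{2t+1},\ldots,\beta_n)$ in (6)–(7) and in its conditions. In particular, the rate $N^{-1/2}$ is attainable if and only if*

$$n\ge2t+2\quad\text{and}\quad\beta_{2t+1}+\cdots+\beta_n\ge d/2.$$

## 6 Examples

**Example 1 (Normal data with preferred opinions.)** Let $D_k\sim N(x_0,1)$ and $v_i(z)=\exp[-s_i(z-y_i)^2/2]$, with $s_i>0$. According to Section 6.2 of [6], pooled beliefs converge to weighted averages of $(x_0+s_iy_i)/(1+s_i)$. All of them are too large if all $y_i>x_0$. For $s_i$ and $y_i$ in bounded sets, the filters are uniformly Lipschitz and bounded below on $[0,1]$. Two agents can therefore acquire knowledge at rate $N^{-1/2}$ without knowing the form of the filters. Four agents can do so even if one of them fabricates data. □

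**Example 2 (Rough filters.)** Let $d=1$ and $\beta_i=1/10$. The optimal exponents are

| $n$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| $\gamma$ | $2/7$ | $5/14$ | $4/9$ | $1/2$ |

For $n=3$, the formula for even populations would give $3/8>5/14$. A fourth agent lifts the exponent above $3/8$, however small its positive smoothness index is. □

**Example 3 (Star-shaped population.)** Suppose one agent influences all the others, and there are no further edges. By Corollary 1, this influencer cannot attain a polynomial rate, whereas every follower can. □

## 7 Discussion

In the model studied here, unknown biases do not prevent KA, provided that agents compare which evidence they have kept. Each new agent contributes one more factor to the product that bounds the remaining bias. The conditional independence in (3) is essential: agents who always discard the same points are no better off than a single agent.

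Several questions remain. First, when $\beta<d/2$ and $\beta_1>1$, which requires $d\ge3$, parts (a) and (b) of Theorem 1 do not match, and we have not determined the optimal rate. Second, our rules use the smoothness indices and exchange whole records. It would be useful to know the cost of adaptation and of short messages. Third, our beliefs are built from estimating equations, and we do not know whether a posterior based on a natural prior for the filters attains the same rates.

## A Proofs

When $\beta<d/2$, we put $\rho_N=N^{-(1-2\beta/d)/(d+2\theta)}$. Then $\rho_N\to0$ polynomially, and

$$N^{-\beta/d}\rho_N^\theta=\varepsilon_N=(N\rho_N^d)^{-1/2}. \tag{A.1}$$

### A.1 Upper bounds

Let $\nu=N/(2n+2)$, and cut the data sequence into $n+1$ consecutive batches with independent Poisson$(\nu)$ sizes. The probability of running out of data is at most $e^{-cN}$, which is negligible since $\mathcal X$ is bounded. We may thus work with independent Poisson processes $\Pi_0,\ldots,\Pi_n$ of marked points $(z,M)$, where $z$ is observed if $M\ne0$.

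Divide $\mathcal Q$ into cubic *cells* of side $R=1/\lceil N^{1/d}\rceil$. Write $f_0=f(\cdot;x_0)$ and $\phi=(1,T)$, and let $\bar\phi(z)$ be the value of $\phi$ at the centre of the cell of $z$.

**Lemma 1 (Estimating equations.)** *Let $\Gamma$ be an observable random function on $\mathcal Q$ with bounded realizations, let $Z$ be an observable random vector, and put*

$$\Psi(x)=\int_{\mathcal Q}\bar\phi(z)\Gamma(z)f(z;x)\,dz-Z.$$

*Suppose $c\le E\Gamma(z)\le C$, that $\operatorname{Var}(\int g\Gamma)\le C\varepsilon^2\|g\|_\infty^2$ for all bounded $g$, and that $E|\Psi(x_0)|^2\le C\varepsilon^2$. Then a measurable minimizer $\hat x$ of $|\Psi|$ over $\mathcal X$ satisfies $E|\hat x-x_0|\le C\varepsilon$.*

**Proof.** With $b=(B(x_0)-B(x),\,x-x_0)$ we have $|x-x_0|\le|b|\le C$ and

$$\Psi(x)-\Psi(x_0)=\int_{\mathcal Q}\bar\phi\,\Gamma f_0\,(e^{b\cdot\phi}-1).$$

The scalar product of $b$ with the mean of this vector is at least

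$$c\int_{\mathcal Q}(b\cdot\phi)^2-CR|b|^2\ge c_1|b|^2,$$

because the components of $\phi$ are linearly independent. Expanding the exponential shows that the centred vector has norm at most $|b|\Xi$, simultaneously for all $x$, where

$$\Xi=\sum_{\alpha\ne0}\frac{C^{|\alpha|}}{\alpha!}\left|\int_{\mathcal Q}\bar\phi\,\phi^\alpha f_0\,(\Gamma-E\Gamma)\right|$$

and $\alpha$ ranges over multi-indices. The variance assumption gives $E\Xi\le C\varepsilon$. If $\Xi\le c_1/2$, then

$$\frac{c_1}2|\hat x-x_0|\le|\Psi(\hat x)-\Psi(x_0)|\le2|\Psi(x_0)|.$$

The complementary event has probability at most $C\varepsilon$. □

**Proof of Theorem 1(b).** For each $i$, fix a witness $i'\ne i$. The points of $\Pi_i$ kept by $A_{i'}$ form a Poisson process with intensity between $cN$ and $CN$ on $\mathcal Q$. Given their positions, their indicators $M_j$, $j\ne i'$, are independent with means $v_j(z)$.

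Choose interpolation nodes in the interior of the unit cube that are unisolvent for polynomials of degree at most $\lceil\beta_i\rceil-1$. By continuity, there are small disjoint cubes around the nodes such that any choice of one point from each cube is unisolvent, with uniformly bounded Lagrange polynomials. Place scaled copies of these cubes in every cell.

On a given cell, let $I_i=1$ if each small cube contains a point of $\Pi_i$ kept by the witness. In that case select the lexicographically first such point in each cube, and let $\hat v_i$ be the polynomial that interpolates their indicators $M_i$. Otherwise put $I_i=\hat v_i=0$. By Taylor's theorem, on this cell,

$$\Pr(I_i=1)\ge c,\qquad|\hat v_i|\le C,\qquad|E[\hat v_i(z)\mid I_i=1]-v_i(z)|\le CR^{\beta_i}. \tag{A.2}$$

Put $I=\prod_iI_i$ and

$$\Gamma=I\prod_i\hat v_i,\qquad Z=\frac1\nu\sum_{(z,M)\in\Pi_0,\ z\in\mathcal Q}\bar\phi(z)I(z)\Big[\prod_i\hat v_i(z)-\prod_i(\hat v_i(z)-M_i)\Big]. \tag{A.3}$$

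Lost points contribute zero, so $Z$ is observable. By (3),

$$E\Psi(x_0)=\int_{\mathcal Q}\bar\phi f_0\,E\Big[I\prod_i(\hat v_i-v_i)\Big]. \tag{A.4}$$

Since the batches are independent, (A.2) gives $|E\Psi(x_0)|\le CR^\beta$ and $c\le E\Gamma\le C$.

Both $\Psi(x_0)$ and $\int g\Gamma$, with $\|g\|_\infty\le1$, are sums of independent contributions from $O(N)$ cells. Each contribution is bounded by $C(1+n_0)/N$, where $n_0$ is the number of points of $\Pi_0$ in the cell. The variances are therefore $O(1/N)$. Lemma 1 applies with $\varepsilon=N^{-1/2}+R^\beta$, and the conditional law of $\hat x$ given $\boldsymbol Y$ is the required belief rule. □

**Proof of Theorem 1(c).** By (b), we may assume $\beta<d/2$ and $\beta_1\le1$. Let $\rho=1/\lceil1/\rho_N\rceil$, and divide each cell into *subcells* of side $\rho R$. In view of (A.1), it suffices to verify the conditions of Lemma 1 with bias $O(R^\beta\rho^\theta)$ and variances $O(1/(N\rho^d))$.

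*Odd $n$.* Construct $I_n$ and $\hat v_n$ from $\Pi_n$ as above. On a subcell, let $I'=1$ if it contains a point of $\Pi_1$ kept by $A_n$. In that case select the lexicographically first such point $(z',M')$, and put $\hat v_i=M_i'$ for all $i<n$. Otherwise put $I'=0$ and $\hat v_i=0$ for $i<n$. Use (A.3) with $I=\rho^{-d}I'I_n$.

Since $c\rho^d\le\Pr(I'=1)\le C\rho^d$, we again have $c\le E\Gamma\le C$. Given $z'$, the mean of $\prod_{i<n}(\hat v_i-v_i(z))$ is

$$\prod_{i<n}(v_i(z')-v_i(z))=O((\rho R)^\theta).$$

Hence (A.2) and (A.4) give $|E\Psi(x_0)|\le CR^\beta\rho^\theta$.

The contribution of a cell to $\Psi(x_0)$ or $\int g\Gamma$ is bounded by

$$\frac C{N\rho^d}\sum I'(\rho^d+n_0),$$

where the sum is over its $\rho^{-d}$ subcells and $n_0$ now counts points of $\Pi_0$ in a subcell. The summands are independent, with first and second moments $O(\rho^{2d})$. The sum thus has second moment $O(\rho^d)$. Adding over the $O(N)$ independent cells gives variances $O(1/(N\rho^d))$.

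*Even $n$.* On each subcell, let $\nu(\rho R)^d\,\Gamma$ be the number of points of $\Pi_1$ in it that all agents kept. Put

$$Z=\frac1{2\nu^2(\rho R)^d}\sum\bar\phi(z)\Big[\prod_iM_i+\prod_iM_i'-\prod_i(M_i-M_i')\Big],$$

where the sum is over $(z,M)\in\Pi_0$ and $(z',M')\in\Pi_1$ in a common subcell. Since $n$ is even, the bracket vanishes if $M=0$ or $M'=0$, so $Z$ is observable. We have $c\le E\Gamma\le C$ and, summing over subcells $Q$,

$$E\Psi(x_0)=\frac1{2(\rho R)^d}\sum_Q\iint_{Q\times Q}\bar\phi(z)f_0(z)f_0(z')\prod_i(v_i(z)-v_i(z'))\,dz\,dz'=O((\rho R)^\beta).$$

The contribution of a subcell to $\Psi(x_0)$ or $\int g\Gamma$ is bounded by $Cn_1/N+Cn_0n_1/(N\rho^d)$, where $n_0,n_1$ are independent Poisson counts with means $O(\rho^d)$. Its second moment is $O(N^{-2})$, and there are $O(N\rho^{-d})$ independent subcells. This gives the required variances. □

### A.2 Lower bounds

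We will construct correlations between the filters that imitate a change of the parameter. Lemma 2 specifies these correlations, Lemmas 3 and 4 realize them by random filters, and Lemma 5 converts them into a bound on the distance between experiments.

Fix smooth functions $\psi,\chi:\mathbb R^d\to[0,1]$, compactly supported in $(-1,1)^d$ and $(-3,3)^d$ respectively, with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)=1$ and $\chi=1$ on $[-2,2]^d$. For nonempty $U\subset[n]$ and $r>0$, define a function of $(u_i)_{i\in U}\in(\mathbb R^d)^U$ by

$$K_{U,r}(u)=\sum_{j\in\mathbb Z^d}\psi(u_{\min U}/r-j)\prod_{i\in U\setminus\{\min U\}}\chi(u_i/r-j). \tag{A.5}$$

It takes values in $[0,1]$. It equals 1 if its arguments have diameter at most $r$, and 0 if their diameter is at least $6r$.

**Lemma 2 (Kernels.)** *Let $n\ge2$. For all sufficiently small $\rho>0$, there are functions $F_V$ on $(\mathbb R^d)^V$, $\emptyset\ne V\subset[n]$, with the following properties.*

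*(i) $|F_V|\le C$, and $F_V=1$ when all its arguments coincide.*

*(ii) Call an $m$-tuple of distinct points exceptional if some $F_V$ is nonzero at arguments that are taken from the tuple and are not all equal. The exceptional $m$-tuples in a cube of side 10 have Lebesgue measure at most $C^m\rho^d$.*

*(iii) $F_V$ is a sum of terms $\sigma K_{V,\ell}K_{U,r}$ with $|\sigma|\le1$, $\emptyset\ne U\subset V$ and $0<r\le\ell\le1$. Each term has an integer level $0\le k\le C\log(1/\rho)$, there are at most $C$ terms per level, and*

$$r^{\beta_U}\ell^{\beta_{V\setminus U}}\ge2^{(k/2-1)\beta_n}\rho^\theta. \tag{A.6}$$

**Proof.** If $\beta_V\le\theta$, take $F_V=K_{V,1}K_{V,\rho}$, at level 0. Then (i) and (iii) hold. A tuple that is exceptional because of $F_V$ has two points within distance $6\rho$, in agreement with (ii).

The only remaining case is $V=[n]$ with $n$ odd. For $y\in\{0,1\}^n$, put $e_U=\prod_{i\in U}y_i+\prod_{i\in U}(1-y_i)$. Then $e_\emptyset=2$, and for $U\ne\emptyset$, $e_U$ indicates that $y$ is constant on $U$. Expanding products gives $\sum_U(-1)^{|U|}e_U=e_{[n]}$. Since $n$ is odd and $e_{\{1\}}=1$, this rearranges to

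$$e_{[n]}=\sum_{\emptyset\ne U\subsetneq[n]}c_Ue_U, \tag{A.7}$$

with $c_{\{1\}}=1/2$ and $c_U=(-1)^{|U|}/2$ otherwise. In particular, $\sum c_U=1$.

Let $\ell_k=2^{-k}$ and $r_k=2^{3k/4}\rho$, and let $L$ be the largest integer with $12r_L\le\ell_L$. Then $\ell_L\le Cr_L$. Put

$$\Phi_k=K_{[n],\ell_k},\qquad H_k=\sum_{\emptyset\ne U\subsetneq[n]}c_UK_{U,r_k},$$

and define

$$\begin{aligned}F_{[n]}&=H_0\Phi_0-\sum_{k=0}^{L-1}H_k(\Phi_k-\Phi_{k+1})\\&=H_0\Phi_L+\sum_{k=0}^{L-1}(H_0-H_k)(\Phi_k-\Phi_{k+1}).\end{aligned} \tag{A.8}$$

For (iii), use the first line, and assign level $k$ to the terms from $H_k$. They have $r=r_k\le\ell_{k+1}\le\ell$ and $\beta_U\le\theta$. Since $\theta\ge2\beta_n$,

$$r^{\beta_U}\ell^{\beta-\beta_U}\ge r^\theta\ell^{\beta_n}\ge2^{3k\theta/4-(k+1)\beta_n}\rho^\theta\ge2^{(k/2-1)\beta_n}\rho^\theta.$$

For (i), all $H_k$ and $\Phi_k$ equal 1 on the diagonal. Moreover, $\Phi_k(u)\ne\Phi_{k+1}(u)$ requires $\ell_{k+1}<\operatorname{diam}u<6\ell_k$, which holds for at most four values of $k$.

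For (ii), use the second line of (A.8). Let $u$ be nonconstant, and let $\operatorname{sep}u$ be the least distance between unequal entries. If $\operatorname{sep}u\ge6r_k$, then $K_{U,r_k}(u)$ and $K_{U,r_0}(u)$ both indicate that $u$ is constant on $U$. There are two ways in which $F_{[n]}(u)$ can be nonzero.

- If $H_0\Phi_L\ne0$, then $\operatorname{diam}u<6\ell_L$. By (A.7), either $\operatorname{sep}u<6\rho$ or $u$ has at least three distinct entries.
- If the $k$th summand is nonzero, then $\operatorname{sep}u<6r_k\le\ell_{k+1}<\operatorname{diam}u<6\ell_k$. Hence $u$ has two distinct entries within $6r_k$ of each other, and a third within $6\ell_k$ of them.

Choosing the two or three points involved and integrating, we bound the measure of these $m$-tuples by

$$C^m\Big(\rho^d+\ell_L^{2d}+\sum_{k<L}(r_k\ell_k)^d\Big).$$

This is at most $C^m\rho^d$, since $r_k\ell_k=2^{-k/4}\rho$ and $\ell_L^2\le Cr_L\ell_L$. □

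Fix an integer $k_0\ge n$ with $k_0\beta_n\ge d$.

**Lemma 3 (Changing one cumulant.)** *There is $0<\eta\le1$ with the following property. For $1\le k\le n$ and $|\tau|\le1$, there are probability measures $\mu_{k,\tau}$ on $[-1,1]^k$, with densities continuous in $\tau$, whose cumulant generating functions $\Theta_{k,\tau}$ satisfy*

$$|\Theta_{k,\tau}(y)-\Theta_{k,0}(y)-\eta\tau y_1\cdots y_k|\le C\|y\|_1^{k_0},\qquad y\in\mathbb R^k.$$

**Proof.** Let $\mu_{k,0}$ be uniform. A polynomial of degree at most $k_0$ on the cube is determined by its moments of order at most $k_0$, and these can be prescribed freely. Choose them so that the Laplace transform agrees with $\exp[\Theta_{k,0}(y)+\eta\tau y_1\cdots y_k]$ to order $k_0$ at the origin. This polynomial has integral 1, depends continuously on $\eta\tau$, and is the uniform density when $\eta\tau=0$. It is therefore positive for small $\eta$. The bound follows from Taylor's theorem when $\|y\|_1\le1$. Otherwise it follows from $|\Theta_{k,\tau}(y)|\le\|y\|_1$ and $k\le k_0$. □

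Now assume $n\ge2$ and $\beta<d/2$. Let $x^0,x^1$ be as in Proposition 2, and put

$$\delta=c_0\varepsilon_N,\qquad R=N^{-1/d},\qquad s=R^{\beta_n},$$

so that $s^{k_0}\le1/N$. Write $f_j=f(\cdot;x^j)$. Then $f_1=e^gf_0$, with

$$g=\delta T_1-B(x^1)+B(x^0).$$

We use the rescaled position $u=z/R$. A *block* is a point $a\in\mathbb Z^d$ with $R|a|\le1+\log^2N$. For each block, put

$$\mathcal B_a=a+(-5,5)^d,\quad G_a(u)=g(Ru)\psi(u-a),\quad b_a=(1+R|a|)^p,\quad\rho_a=\rho_Nb_a^{1/\theta}.$$

The function $G_a$ and its derivatives up to order $\lceil\beta_1\rceil$ are $O(\delta b_a)$. Both $\delta b_a$ and $\rho_a$ tend to zero uniformly over blocks, and

$$\sum_aG_a(u)=g(Ru)\quad\text{for }R|u|\le\log^2N. \tag{A.9}$$

A *configuration* $\zeta$ of size $m$ consists of distinct points $u^1,\ldots,u^m$ and nonempty sets $S_1,\ldots,S_m\subset[n]$. Let $\mathcal Z_i=\{u^k:i\in S_k\}$. For a function $\xi=(\xi_1,\ldots,\xi_n)$, write

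$$\langle\xi,\zeta\rangle=\sum_i\sum_{u\in\mathcal Z_i}\xi_i(u).$$

**Lemma 4 (Random perturbations.)** *Let $0<\kappa\le1$ and $c_0\le\eta^2\kappa^n2^{-\beta_n}$. For each block $a$, there are two laws, with expectations $E_0$ and $E_1$, of a smooth function $\xi_a=(\xi_{a1},\ldots,\xi_{an})$ supported in $\mathcal B_a$, such that always*

$$|\xi_{ai}|\le C\kappa s,\qquad\|\xi_{ai}(\cdot/R)\|_{\beta_i}\le C\kappa. \tag{A.10}$$

*For every configuration with $ms\le1$,*

$$\left|\log\frac{E_0e^{\langle\xi_a,\zeta\rangle}}{E_1e^{\langle\xi_a,\zeta\rangle}}-\sum_{k=1}^mG_a(u^k)\right|\le Cm^n\delta b_a1_{\rm exc}+C(ms)^{k_0}\log N, \tag{A.11}$$

*where $1_{\rm exc}$ indicates that $(u^1,\ldots,u^m)$ is exceptional in Lemma 2 with $\rho=\rho_a$. The constants do not depend on $a$, $m$, $\kappa$ or $c_0$.*

**Proof.** Consider one term $\sigma K_{V,\ell}K_{U,r}$, of level $k$, from Lemma 2 with $\rho=\rho_a$. Expand both kernels by (A.5), using the index $J$ at scale $\ell$ and $j$ at scale $r$. Collecting the factors of each variable gives

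$$\frac{G_a(u_{\min V})}{\delta b_a}K_{V,\ell}K_{U,r}=\sum_J\prod_{i\in V\setminus U}\varphi_{Ji}(u_i)\sum_j\prod_{i\in U}\varphi_{Jji}(u_i). \tag{A.12}$$

We retain only $J$ with $|\ell J-a|<2$, since the other summands vanish. All factors are then supported in $\mathcal B_a$, and only finitely many $j$ matter. At each point at most $C$ factors are nonzero. For orders $0\le e\le\lceil\beta_1\rceil$, the derivatives of $\varphi_{Ji}$ are $O(\ell^{-e})$ and those of $\varphi_{Jji}$ are $O(r^{-e})$.

Let $\kappa_k=\kappa2^{-k\beta_n/(2n)}$. Define amplitudes $t_i=\kappa_k(Rr)^{\beta_i}$ for $i\in U$ and $t_i=\kappa_k(R\ell)^{\beta_i}$ for $i\in V\setminus U$. By (A.1) and (A.6),

$$\prod_{i\in V}t_i\ge\kappa^n2^{-\beta_n}\varepsilon_Nb_a.$$

Consequently,

$$\tau=\frac{(-1)^{|V|+1}\sigma\,\delta b_a}{\eta^2\prod_{i\in V}t_i}$$

satisfies $|\tau|\le1$.

Independently for each $J$, draw $(\omega_{J0},(\omega_{Ji})_{i\in V\setminus U})$ from $\mu_{1+|V\setminus U|,\tau}$ under $E_0$, and from $\mu_{1+|V\setminus U|,0}$ under $E_1$. Given these variables, draw the vectors $(\omega_{Jji})_{i\in U}$ independently from $\mu_{|U|,\omega_{J0}}$, under both laws. Define

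$$\xi_i=t_i\sum_J\omega_{Ji}\varphi_{Ji}\quad(i\in V\setminus U),\qquad\xi_i=t_i\sum_{J,j}\omega_{Jji}\varphi_{Jji}\quad(i\in U),$$

and $\xi_i=0$ for $i\notin V$. The bounded overlap and the derivative bounds give (A.10) for $\xi$, with $\kappa_k$ in place of $\kappa$.

Put

$$y_{Ji}=t_i\sum_{u\in\mathcal Z_i}\varphi_{Ji}(u),\qquad y_{Jji}=t_i\sum_{u\in\mathcal Z_i}\varphi_{Jji}(u),\qquad y_{J0}=\eta\sum_j\prod_{i\in U}y_{Jji}.$$

Since $ms\le1$, the absolute values of all these numbers sum to at most $Cms$. Write $y_{Jj}=(y_{Jji})_{i\in U}$. For fixed $J$, Lemma 3 shows that integrating out the variables $\omega_{Jji}$ from $e^{\langle\xi,\zeta\rangle}$ produces the factor

$$\exp\Big[\sum_j\Theta_{|U|,0}(y_{Jj})+\omega_{J0}y_{J0}+O\Big(\sum_j\|y_{Jj}\|_1^{k_0}\Big)\Big],$$

uniformly in $\omega_{J0}$. Apply Lemma 3 once more to the remaining variables, and then use (A.12). This yields

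$$\begin{aligned}\log\frac{E_0e^{\langle\xi,\zeta\rangle}}{E_1e^{\langle\xi,\zeta\rangle}}&=\eta\tau\sum_Jy_{J0}\prod_{i\in V\setminus U}y_{Ji}+O((ms)^{k_0})\\&=(-1)^{|V|+1}\sum_{u\in\prod_{i\in V}\mathcal Z_i}G_a(u_{\min V})\,\sigma K_{V,\ell}(u)K_{U,r}(u)+O((ms)^{k_0}).\end{aligned}$$

Let $\xi_a$ be the sum of independent functions of this kind, one for each term of each $F_V$. Since $\sum_k\kappa_k\le C\kappa$, (A.10) holds. The logarithm in (A.11) equals

$$\sum_{V\ne\emptyset}(-1)^{|V|+1}\sum_{u\in\prod_{i\in V}\mathcal Z_i}G_a(u_{\min V})F_V(u)+O((ms)^{k_0}\log N).$$

The arguments whose entries all equal $u^k$ contribute

$$G_a(u^k)\sum_{\emptyset\ne V\subset S_k}(-1)^{|V|+1}=G_a(u^k).$$

The nonconstant arguments contribute $O(m^n\delta b_a)$, and nothing unless the tuple is exceptional. □

A Cox process is a Poisson process with a random intensity. We write $d_H$ for the $L^2$ distance between square roots of densities. It dominates total variation distance, and $d_H^2$ is subadditive over products.

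**Lemma 5 (Distance between Cox processes.)** *Let $\lambda$ be a measure of total mass at most $C$, and let $\iota_0,\iota_1$ be random functions with values in $[c,C]$. Put*

$$\Delta_m(y_1,\ldots,y_m)=E\prod_{k=1}^m\iota_0(y_k)-E\prod_{k=1}^m\iota_1(y_k).$$

*The Cox processes with intensities $\iota_0\,d\lambda$ and $\iota_1\,d\lambda$ satisfy*

$$d_H^2\le\sum_{m\ge1}\frac{C^m}{m!}\int\Delta_m^2\,d\lambda^m.$$

**Proof.** With respect to $\lambda^m/m!$, the density of process $j$ on outcomes with $m$ points is

$$p_{jm}(y)=E\Big[e^{-\int\iota_jd\lambda}\prod_{k=1}^m\iota_j(y_k)\Big]\ge c^{m+1}.$$

Expanding the exponential gives

$$p_{0m}(y)-p_{1m}(y)=\sum_{l\ge0}\frac{(-1)^l}{l!}\int\Delta_{m+l}(y,y')\,\lambda^l(dy'),$$

where $\Delta_0=0$. By the Cauchy–Schwarz inequality,

$$d_H^2\le\sum_{m,l\ge0}\frac{C^{m+1}}{m!\,l!}\int\Delta_{m+l}^2\,d\lambda^{m+l}.$$

Collecting terms by the value of $m+l$ proves the lemma. □

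**Proof of Proposition 2.** If $\beta\ge d/2$, take all filters equal to $1/2$. The Kullback–Leibler divergence between the complete samples is at most $Cc_0^2$, and Pinsker's inequality gives the result.

Assume $\beta<d/2$. Under $\pi_j$, draw the functions $\xi_a$ independently from law $j$ of Lemma 4, and put

$$v_i(z)=\frac12\exp\Big[\sum_a\xi_{ai}(z/R)\Big].$$

The cubes $\mathcal B_a$ have bounded overlap. By (A.10), we can fix $\kappa$ so small that $1/4\le v_i\le3/4$ and $\|v_i\|_{\beta_i}\le1$, whichever law is used for each block. Thus $v\in\mathcal V$.

*Step 1: Poisson sample size.* Take a Poisson$(2N)$ number of data points. Observe the process of points kept by at least one agent, each marked by the set of agents who kept it, together with the number of lost points. By ordering all points at random and taking the first $N$, we reproduce the law of $\boldsymbol Y$ up to an error $e^{-cN}$. It suffices to bound the total variation distance in this experiment.

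*Step 2: The kept points.* Colour the blocks by their residues modulo 10. There are $10^d$ colours, and cubes $\mathcal B_a$ of the same colour are disjoint. Start from hypothesis 0 and treat the colours one at a time. For every block of the current colour, replace law 0 of $\xi_a$ by law 1, and multiply the intensity of the data by $e^{G_a}$. By (A.9), the final experiment agrees with hypothesis 1 on $|z|\le\log^2N$. By (2), the probability of any point outside this region is $o(1)$.

Consider one step, and condition on the functions $\xi_a$ of all other colours. These have the same law before and after the step. The restrictions of the process to the cubes of the current colour and to their common complement are then independent, and the law on the complement is unchanged.

On $\mathcal B_a$, apply Lemma 5 with $\lambda$ equal to $2f_0(Ru)\,du$ times counting measure on the nonempty sets $S\subset[n]$. The relative intensities are

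$$e^{\bar G(u)+jG_a(u)}\prod_{i\in S}v_i(Ru)\prod_{i\notin S}(1-v_i(Ru)),\qquad j=0,1,$$

where $\bar G$ is the sum of the $G_{a'}$ over earlier colours. They are bounded above and below.

Expanding the factors $1-v_i$ writes $\Delta_m$, at distinct points, as a sum of at most $2^{nm}$ terms. Each is a coefficient bounded by $C^m$ times

$$E_0e^{\langle\xi_a,\zeta\rangle}-e^{\sum_kG_a(u^k)}E_1e^{\langle\xi_a,\zeta\rangle}$$

for a configuration $\zeta$ on the same points. Both quantities in this difference lie in $(0,C^m]$. Hence (A.11) gives

$$|\Delta_m|\le C^m\big(\delta b_a1_{\rm exc}+s^{k_0}\log N\big)$$

when $ms\le1$. When $ms>1$, the same bound holds because $|\Delta_m|\le C^m\le C^m(ms)^{k_0}$.

The density of $\lambda$ is at most $Ce^{-cR|a|}$. Lemma 2(ii) and Lemma 5 therefore bound the squared Hellinger distance on $\mathcal B_a$ by

$$Ce^{-cR|a|}\big(\delta^2b_a^2\rho_a^d+N^{-2}\log^2N\big).$$

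Since $\sum_ae^{-cR|a|}b_a^{2+d/\theta}\le CR^{-d}=CN$, the sum over blocks is at most

$$CN\delta^2\rho_N^d+o(1)=Cc_0^2+o(1),$$

by (A.1). This bound is uniform in the conditioning. Averaging, and adding over the colours, shows that the two laws of the kept points have total variation distance at most $Cc_0+o(1)$.

*Step 3: The number of lost points.* Under hypothesis $j$ and given $v$, this number is independent of the kept points. It is Poisson with mean $2NQ_j$, where

$$Q_j=\int f_j\prod_i(1-v_i)\,dz\ge4^{-n}.$$

We have $v_i=1/2+O(s)$, and $v(z)$ and $v(z')$ are independent when $|z-z'|\ge10R$. Thus $\operatorname{Var}(Q_j)\le Cs^2R^d=o(1/N)$. Moreover,

$$1-E_jQ_j=\sum_{S\ne\emptyset}(-1)^{|S|+1}\int f_j\,E_j\prod_{i\in S}v_i\,dz.$$

A single point is never exceptional, and it lies in at most $C$ of the cubes $\mathcal B_a$. So (A.9) and (A.11), with $m=1$, give

$$f_0\,E_0\prod_{i\in S}v_i=\big(1+O(N^{-1}\log N)\big)\,f_1\,E_1\prod_{i\in S}v_i$$

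on $|z|\le\log^2N$. Together with (2), this implies $|E_0Q_0-E_1Q_1|=O(N^{-1}\log N)$.

Poisson laws with means $\mu$ and $\mu'$ have total variation distance at most $|\sqrt\mu-\sqrt{\mu'}|$. Under either hypothesis, we may therefore replace the number of lost points by an independent Poisson$(2NE_0Q_0)$ variable, at a total variation cost of at most

$$C\sqrt N\,E_j|Q_j-E_0Q_0|=o(1).$$

The distance between the full experiments is thus at most $Cc_0+o(1)$, where $C$ does not depend on $c_0$. A sufficiently small $c_0$ completes the proof. □

**Proof of Theorem 1(a).** Draw $X$ from any belief rule. Under the two hypotheses of Proposition 2, the laws of $X$ have total variation distance at most $1/2$. Integrating $|X-x^0|+|X-x^1|\ge|x^1-x^0|$ against the common part of these laws gives

$$E_0|X-x^0|+E_1|X-x^1|\ge|x^1-x^0|/2. \tag{A.13}$$

Hence $\mathcal R_N\ge c_0\varepsilon_N/4$. The final claims of the theorem follow from (a)–(c), since $\beta<d/2\le1$ implies $\beta_1<1$. □

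**Proof of Proposition 1.** Let $x^0$ be the centre of $\mathcal X$. Put $r=\log^2N$, $\delta=c_0r^{-p}$ and $x^1=x^0+\delta(1,0,\ldots,0)$, and define $g$ as above. Use the filter

$$v(z)=\tfrac12\exp[g(z)\chi(z/r)]$$

under $x^0$, and the filter $1/2$ under $x^1$. Since $\|g\chi(\cdot/r)\|_{\beta_1}\le Cc_0$, both are admissible for small $c_0$. The densities of kept points agree on $|z|\le2r$. By (2), the laws of the records have total variation distance $o(1)$, so (A.13) applies. If $h$ has bounded support, take $r$ to be a large constant instead. The two laws are then identical. □

### A.3 Population structure and fake data

**Proof of Corollary 1.** By induction over rounds, everything that $A_i$ receives is a possibly randomized function of the records of $U_i$. Conversely, if all agents forward all records they have seen, then $A_i$ holds the records of $U_i$ after $n-1$ rounds. In a strongly connected graph, all agents then hold $\boldsymbol Y$ and can apply the same belief rule. □

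**Proof of Theorem 2.** For the upper bounds we use a subset comparison familiar from Byzantine fault tolerance; see, for instance, [7]. Let $n\ge2t+2$. The ordered smoothness indices of any set $U$ of $n-2t$ agents dominate $(\beta_{2t+1},\ldots,\beta_n)$. After enlarging $\Lambda$ by a constant factor, we can therefore apply the estimators of Section A.1 to $U$ with the latter indices. Let $\hat x_U$ be the result for the submitted records. If these records report conflicting values, let $\hat x_U$ be the centre of $\mathcal X$.

Choose a set $H$ of $n-t$ agents that minimizes the diameter of

$$\{\hat x_U:U\subset H,\ |U|=n-2t\},$$

and let $\hat x$ be any element of this collection. Let $H_0$ be a set of $n-t$ honest agents, and put $e=\max_{U\subset H_0}|\hat x_U-x_0|$. The chosen diameter is at most $2e$. Since $H\cap H_0$ contains a set of size $n-2t$, we get $|\hat x-x_0|\le3e$. The maximum defining $e$ has a fixed number of terms, so the bounds of Theorem 1(b) and (c) carry over.

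For the lower bounds, let $U=\{2t+1,\ldots,n\}$, which is empty if $n\le2t$. Split the remaining agents into two groups $C_0,C_1$ of size at most $t$, and give them the filter $1/2$. For the agents in $U$, take the two hypotheses of Proposition 2 if $|U|\ge2$, and those of Proposition 1 if $|U|=1$. If $U$ is empty, take any two distinct parameters.

Let $\mathbb P_j$ be the law of the records $\boldsymbol Y_U$ under hypothesis $j$. Let $\mathbb K_j(\cdot\mid\boldsymbol Y_U)$ be the conditional law, under that hypothesis, of the honest records of $C_j$. Under hypothesis $j$, let $C_j$ be honest and let $C_{1-j}$ fabricate records from $\mathbb K_{1-j}(\cdot\mid\boldsymbol Y_U)$. The submitted records then have law

$$\mathbb P_j(dy_U)\,\mathbb K_0(dy_{C_0}\mid y_U)\,\mathbb K_1(dy_{C_1}\mid y_U).$$

The total variation distance between these two laws equals that between $\mathbb P_0$ and $\mathbb P_1$, which is at most $1/2$. Inequality (A.13) gives the stated lower bounds. □
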